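# Shadow Queues: The Exact Trade-off between Dummy Messages and Delay under r-Fold Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can hide how many messages it relays by adding dummy messages. Against $r$ observations this takes on the order of $\sqrt r$ dummies per round, because the noise must not be negative. But a server can also produce negative noise, by holding real messages back. We ask how many dummies a given amount of waiting saves.

Let $\mu$ be the parameter of the Gaussian mechanism that is tightly $(\varepsilon,\delta)$-differentially private. For fixed $\varepsilon$, small fixed $\delta$ and $1\ll m\ll\sqrt r$, we show that the least average backlog of a private server that sends $m$ dummies per round is
$$(1+o(1))\,\frac{r}{2\mu^2m}.$$
Independent Gaussian noise attains this value. The matching lower bound covers all servers, including those with correlated or data-dependent noise. It comes from an adaptive attack that simulates a randomly perturbed copy of the server's queue. Adaptivity is essential: against attackers who fix their inputs in advance, non-Gaussian noise achieves a strictly smaller constant.

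## 1 Introduction

Anonymous communication systems such as Vuvuzela [17] protect message counts with dummy traffic, and the protection has to last for many rounds. Meiser and Mohammadi [12] showed that a tight analysis of $r$-fold approximate differential privacy (ADP), together with a switch from Laplace to Gaussian noise, reduces this traffic up to tenfold. For the dialing protocol they recommend noise with standard deviation 833 and mean 4,100.

The privacy comes from the standard deviation, whereas the bandwidth pays for the mean. The mean is large only so that the noise is almost never negative. A server that may postpone real messages can use a much smaller mean, at the price of a queue. This suggests two questions. What is the best exchange rate between dummies and waiting? And is Gaussian noise still the right choice? The length of a queue is an asymmetric function of the entire noise history, so one would expect skewed noise, or noise that reacts to the queue, to do better.

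### 1.1 Contribution

We determine the exchange rate, including its constant (Theorem 1). For an optimal server,
$$(\text{dummies per round})\times(\text{average backlog})\sim\frac{r}{2\mu^2}.$$
The upper bound is an elementary combination of the Gaussian mechanism with a classical queueing estimate. The main work is the lower bound, which shows that neither skew nor feedback improves the leading term.

We also show that the expectation above is correct for non-adaptive attackers (Theorem 2). Against them the order $r/\mu^2$ remains necessary, but the constant drops below $1/2$. So the adaptive and non-adaptive readings of $r$-fold ADP, which agree for the Gaussian mechanism, lead to different optimal servers.

### 1.2 Discussion of the result

The backlog, summed over the rounds, is the total time that messages wait. For a given volume of real traffic, the result is therefore a trade-off between bandwidth and mean delay.

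The lower bound needs the number of users to be large compared with $m$. Some such condition is unavoidable, since with at most $m$ users the server can pad every round to the same size.

The theorems are asymptotic in $r$ with $(\varepsilon,\delta)$ fixed. The guarantee for the Gaussian server holds for every $r$. We do not determine the exact non-adaptive constant.

## 2 Related work

**Padding without delay.** Case et al. [2] study non-negative noise, and Sommer et al. [14] optimize truncated noise under composition numerically. The bounded noise of Dagan and Kur [4], shifted to be non-negative, uses $O(\sqrt{r\log(1/\delta)}/\varepsilon)$ dummies per round in our regime. This matches the order of the error lower bound of Steinke and Ullman [16].

**Padding with delay.** The closest system is NetShaper [13], which combines a queue, dummies and Gaussian noise, and evaluates the resulting costs experimentally. Xiong et al. [19] optimize a class of shapers for event-level privacy. Chan et al. [3] drive a buffer with private prefix sums, as our server does. The anonymity trilemma [5] gives necessary conditions on bandwidth and latency for a different notion of anonymity. We know of no earlier matching lower bound for the trade-off under $r$-fold ADP.

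**Optimal noise.** For independent noise under many compositions, the best shape depends on the cost, and the Gaussian corresponds to quadratic cost [1]. Wei et al. [18] prove that Gaussian noise is asymptotically optimal among all additive noises for mean squared error. Our cost is not quadratic, and our bound covers arbitrary interactive servers. The last step of Lemma 3 is a convexity argument like theirs.

**Adaptivity.** We use the adaptive model of continual release [10]. Denisov et al. [6] show that adaptivity costs nothing for Gaussian noise, and that this can fail for other noise.

**Techniques.** Correlating random signs with the output is the idea behind tracing attacks [8]. Our telescoping of squared queue lengths is Kingman's [11]. The interpolation in Section 4.3 is modeled on Gaussian covariance identities [9]. What is new is that an adaptive attacker can carry out this interpolation.

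## 3 Servers that delay messages

### 3.1 Privacy and costs

There are $U$ users. In round $t\in\{1,\dots,r\}$ the server receives $x_t\in\{0,\dots,U\}$ real messages. It then sends $y_t$ messages, of which $d_t\ge0$ are dummies. Its backlog starts at $b_0=0$ and satisfies
$$b_t=b_{t-1}+x_t-(y_t-d_t)\ge0. \tag{1}$$
The server may be randomized and may keep any state. Only $y_t$ is visible.

**Definition 1 (Costs).** A server has *overhead* at most $m$ and *average backlog* at most $B$ if, for every fixed input sequence, $\mathbb E\sum_t d_t\le rm$ and $\mathbb E\sum_t b_t\le rB$.

**Definition 2 ($r$-fold ADP).** In every round an attacker, who has seen the earlier outputs, names two counts $x_t^0,x_t^1$ with $|x_t^0-x_t^1|\le1$. In world $i\in\{0,1\}$ the server receives $x_t^i$. The server is *adaptively private* if $\Pr_1[E]\le e^\varepsilon\Pr_0[E]+\delta$ for every attacker and every event $E$ in the attacker's view. It is *non-adaptively private* if this holds for attackers who choose all counts in advance.

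Let $B_{\rm ad}$ and $B_{\rm non}$ be the infima of the average backlog over adaptively and non-adaptively private servers with overhead at most $m$.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put
$$\delta_\varepsilon(\nu)=\Phi\Big(\frac\nu2-\frac\varepsilon\nu\Big)-e^\varepsilon\,\Phi\Big(-\frac\nu2-\frac\varepsilon\nu\Big),\qquad \delta_\varepsilon(0)=0.$$
This function is increasing, with derivative $\varphi(\varepsilon/\nu-\nu/2)$. Adding independent Gaussian noise of variance $\sigma^2$ in $r$ rounds is $(\varepsilon,\delta_\varepsilon(\sqrt r/\sigma))$-ADP against adaptive attackers [7]. Define $\mu$ by $\delta_\varepsilon(\mu)=\delta$.

**Standing assumptions.** The pair $(\varepsilon,\delta)$ is fixed, with $\varepsilon>0$ and $0<\delta<1$, and satisfies
$$9\mu^4+12\mu^2<4\varepsilon^2. \tag{2}$$
For every $\varepsilon$ this holds once $\delta$ is small enough. It holds for Vuvuzela's target $(\ln2,10^{-4})$, where $\mu\approx0.227$. As $r\to\infty$, we assume
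$$m\to\infty,\qquad m/\sqrt r\to0,\qquad U/m\to\infty. \tag{3}$$

### 3.2 Queues

For $u\in\mathbb R^n$ define
$$Q_t(u)=\max_{0\le s\le t}\Big(-\sum_{s<j\le t}u_j\Big),\qquad D(u)=\max_{0\le t\le n}\sum_{j\le t}u_j .$$
These are the backlog and the total number of dummies of a queue that has spare capacity $u_t$ in step $t$ and sends dummies only when it is empty. Indeed, $Q_t=(Q_{t-1}-u_t)_+$, and the numbers $e_t=(u_t-Q_{t-1})_+$ satisfy
$$u_t=e_t-Q_t+Q_{t-1},\qquad \sum_te_t=D. \tag{4}$$
Both functions are Lipschitz, subadditive and positively homogeneous. In each coordinate, $Q_t$ is non-increasing and $D$ is non-decreasing. Also $\|u\|_1\le D+2\sum_tQ_t$. When we add a scalar to a vector, we add it to every coordinate.

**Lemma 1 (Gaussian queue).** *Let $g$ have independent standard normal coordinates, let $a>0$, and put $q_t=\mathbb E\,Q_t(g+a)$. Then $Q_t(g+a)$ is stochastically dominated by an exponential variable of mean $1/(2a)$. The sequence $q_t$ is non-decreasing, and its limit exceeds $1/(2a)-1$.*

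*Proof.* By time reversal, $Q_t(g+a)$ is distributed as the maximum of a Brownian motion with drift $-a$ over the times $0,1,\dots,t$. The supremum over all positive times is exponential with mean $1/(2a)$.

For a random walk, $\mathbb E\max_{0\le k\le t}S_k=\sum_{k=1}^t\mathbb E(S_k)_+/k$ [15]. Hence $q_t=\sum_{k=1}^t\mathbb E(g_1/\sqrt k-a)_+$. The function $x\mapsto\mathbb E(g_1/\sqrt x-a)_+$ is decreasing. Its integral over $(0,\infty)$ is $\mathbb E(g_1)_+^2/a=1/(2a)$, and its integral over $(0,1)$ is at most $2\,\mathbb E(g_1)_+<1$. □

### 3.3 The Gaussian server

Let $Z_0=0,Z_1,\dots,Z_r$ be a random sequence that does not depend on the input, and let $X_t=x_1+\dots+x_t$. The *server driven by $Z$* sends
$$Y_t=\Big\lceil\max_{0\le s\le t}(X_s+Z_s)\Big\rceil$$
messages in the first $t$ rounds. It sends real messages whenever it has any, and dummies otherwise.

Since $X$ is non-decreasing and integer, $\lceil Z_t\rceil\le Y_t-X_t\le\lceil\max_{s\le t}Z_s\rceil$. Applying Section 3.2 to $u=y-x$ gives
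$$\sum_{t\le r}d_t=\Big\lceil\max_{t\le r}Z_t\Big\rceil,\qquad b_t\le\max_{s\le t}Z_s-Z_t+1. \tag{5}$$

**Lemma 2 (Upper bound).** *Let $Z$ have independent $\mathcal N(m',\sigma^2)$ increments, where $m'>0$ and $\sigma^2\ge r/\mu^2$. The server driven by $Z$ is adaptively private. Its average backlog is at most $B'=\sigma^2/(2m')+1$, and its overhead is at most $m'+B'/r$.*

*Proof.* The outputs are obtained by post-processing the values $x_t+Z_t-Z_{t-1}$ as they arrive, which gives privacy. Lemma 1, rescaled, gives $\mathbb E[\max_{s\le t}Z_s-Z_t]\le\sigma^2/(2m')$. Now use (5) and $\mathbb EZ_r=rm'$. □

## 4 A matching lower bound

### 4.1 Informal description of the attack

The attacker shifts the input by signs $v_t$ in world 1 and measures the correlation between these signs and the noise it sees. It has to decide for how long to keep each sign. If the server corrects its noise when the queue grows, the noise accumulated over a busy period becomes predictable. The attacker should then keep its sign for about a busy period.

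The right periods turn out to be those of a *shadow queue*, which the attacker simulates. This queue is fed with the observed noise, weighted by $\rho$, and with fresh Gaussian noise, weighted by $\sqrt{1-\rho^2}$. At $\rho=0$ it is a Gaussian queue, and at $\rho=1$ it is essentially the server's own. The strength of the attack can be expressed through derivatives in $\rho$. For a uniformly random $\rho$, these integrate to the costs of the server.

We first reduce the problem to an inequality for deterministic noise vectors of fixed length. We then prove that inequality for the shadow queue.

### 4.2 From probes to attacks

**Definition 3 (Probe).** A *probe of length $n$* is a randomized procedure. For $t=1,\dots,n$ it chooses $v_t\in\{\pm1\}$ and then receives an observation $o_t\in\mathbb R$. Finally it outputs a number $T$ with $|T|\le\|o\|_1+n$. For $u\in\mathbb R^n$ and $h\ge0$, let $T_h(u)$ be the output when $o_t=u_t+hv_t$, and put $A(u)=\mathbb E\,T_0(u)^2$.

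The probe has *gain at least $\Gamma$* if $\mathbb E\,T_0(u)=0$ for all $u$, and there is a locally bounded function $M$ with $2M-A\ge\Gamma$ such that
$$\mathbb E\,T_h=O(h),\qquad \mathbb E\,T_h\ge hM-o(h),\qquad \mathbb E\,T_h^2=A+o(1)$$
as $h\downarrow0$, uniformly on bounded sets of $u$.

**Lemma 3 (Probes give lower bounds).** *Let $0<w\le1$. Suppose that for every $\theta>0$ there are $a>0$, $n$, and a probe of length $n$ with gain at least*
$$\Gamma(u)=\gamma_0-\sum_{t=1}^n\gamma_tQ_t(u)-\gamma_*D(u),$$
*where $\gamma_1,\dots,\gamma_n,\gamma_*\ge0$, $\gamma_0\le3wn$, and*
$$\gamma_0-\frac1{2a}\sum_{t=1}^n\gamma_t-\gamma_*\Big(na+\frac1{2a}\Big)\ge(1-\theta)wn. \tag{6}$$
*Then $B_{\rm ad}\ge(w-o(1))\,r/(2\mu^2m)$. If the probes choose their signs without using the observations, the same bound holds for $B_{\rm non}$.*

*Proof.* Suppose the bound fails. Then, for some $\mu_1>\mu$ and infinitely many $r$, a private server has overhead at most $m$ and average backlog at most $B:=wr/(2\mu_1^2m)$. Decreasing $\mu_1$ if necessary, we may assume that it also satisfies (2). Fix a small $\theta$, a probe for it, and a large integer $J$.

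**Step 1: the attacker.** Put
$$\ell_0=\Big\lceil\frac{2a^2B}{Jm}\Big\rceil,\qquad \ell=J\ell_0,\qquad K=\Big\lfloor\frac r{n\ell}\Big\rfloor-1,\qquad h=\frac{(J-1)\ell_0}{2aB}.$$
By (3), we have $\ell_0=\Theta(r/m^2)\to\infty$, $K\to\infty$, $h\to0$, and
$$wnKh^2\to(1-1/J)^2\mu_1^2. \tag{7}$$

Divide the rounds into *blocks* of length $\ell_0$. For each block, draw an independent count from
$$\lambda(x)=\frac2U\sin^2\frac{\pi x}U,\qquad x\in\{1,\dots,U-1\},$$
and use it as $x^0_t$ throughout the block.

Independently, skip a number of initial rounds that is uniform on $\{0,\dots,n\ell-1\}$. Divide the following rounds into $K$ *epochs*, each consisting of $n$ *windows* of $\ell$ rounds. Run a fresh copy of the probe in each epoch, one step per window.

When the probe chooses the sign $v$, set $x_t^1=x_t^0+v$ in the first $J-1$ blocks that lie entirely inside the window. Everywhere else set $x_t^1=x_t^0$. The probe's observation is $\sum(y_t-x_t^0)/(2aB)$, summed over the window.

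In world $i$, let $u^{(k)}\in\mathbb R^n$ list the window sums $\sum(y_t-x_t^i)/(2aB)$ of epoch $k$. The observations are then $u^{(k)}_t+ihv_t$.

**Step 2: the server barely notices the attack.** Describe world 1 through the counts that the server receives, its outputs, and the probes' coins. Given the past, the count in a shifted block has law $\lambda(\cdot-v)$. Replace this law by $\lambda$, and leave all other transition rules unchanged.

For both signs, $\sum_x\sqrt{\lambda(x)\lambda(x-v)}=\cos(\pi/U)$. The Hellinger affinity of the original and the modified process is therefore at least $\cos(\pi/U)^{r/\ell_0}$. Their total variation distance is at most $\pi\sqrt{r/\ell_0}/U=O(m/U)=o(1)$, so we may work with the modified world 1.

In that world the server's inputs are independent of the probes' coins. Hence $(u^{(k)})_{k\le K}$ has the same law in both worlds. Conditionally on it, the probes' outputs are independent. They are distributed as $T_0(u^{(k)})$ in world 0 and as $T_h(u^{(k)})$ in world 1.

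**Step 3: the costs.** Consider world 0, and let $u$ be the vector of a uniformly random epoch. By (1), $2aB\,Q_t(u)$ is at most the backlog at the end of window $t$. Likewise, $2aB\,D(u)$ is at most the number of dummies in the epoch plus the backlog at its start. Each of these times is uniform on $Kn\ell=(1-o(1))r$ rounds and independent of the server's run. Therefore
$$\mathbb E\,Q_t(u)\le\frac{1}{2a}+o(1),\qquad \mathbb E\,D(u)\le na+\frac1{2a}+o(1).$$
By (6), $\mathbb E\,\Gamma(u)\ge(1-\theta)wn-o(1)$. Also $\mathbb E\|u\|_1=O(1)$.

**Step 4: truncation.** Fix a large $R\ge2n$, and let $\chi(o)=\min\{1,(2-\|o\|_1/R)_+\}$. Replace the output $T$ by the bounded output $\chi(o)T$.

For $h\le1/2$ we have $|\chi(u+hv)-\chi(u)|\le nh/R$. This difference vanishes unless $R/2\le\|u\|_1\le2R+n/2$, and in that case $|T|\le3R$. So the expansions of Definition 3 hold for the new output, uniformly on all of $\mathbb R^n$, with
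$$\tilde M=\chi M-3n\,\mathbf 1\{\|u\|_1\ge R/2\},\qquad \tilde A=\chi^2A.$$
Since $\chi^2\le\chi$ and $\Gamma\le3n$,
$$2\tilde M-\tilde A\ \ge\ \Gamma-9n\,\mathbf 1\{\|u\|_1\ge R/2\}\ \ge\ \Gamma-18n\|u\|_1/R\ =:\ \tilde\Gamma.$$

**Step 5: the test.** Condition on $(u^{(k)})$ and put
$$\alpha=h^2\sum_k\tilde A(u^{(k)}),\qquad \beta=h^2\sum_k\tilde M(u^{(k)}),\qquad \gamma=h^2\sum_k\tilde\Gamma(u^{(k)})-\theta.$$
Let $T^{(k)}$ be the truncated outputs. The attacker draws an independent standard normal $\xi$ and forms
$$H=\frac{h\sum_kT^{(k)}+\sqrt\theta\,\xi}{\big(h^2\sum_k(T^{(k)})^2+\theta\big)^{1/2}}.$$

The terms $hT^{(k)}$ are independent and of size $O(h)$, and $Kh^2=O(1)$. By Chebyshev's inequality, the denominator differs from $\sqrt{\alpha+\theta}$ by $o(1)$ in probability, in both worlds. By the central limit theorem, $H$ is asymptotically normal with variance 1. Its asymptotic mean is 0 in world 0 and at least $\beta/\sqrt{\alpha+\theta}$ in world 1. All these estimates are uniform in $(u^{(k)})$.

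Step 4 gives $2\beta\ge(\alpha+\theta)+\gamma$. If $\gamma>0$, it follows that $\beta/\sqrt{\alpha+\theta}\ge\sqrt\gamma$.

Let $\tau(x)=\varepsilon/\sqrt x+\sqrt x/2$ for $x>0$, and $\tau(x)=\infty$ otherwise. The attacker computes $\hat\gamma$ by using its observations in place of $u^{(k)}$ in the definition of $\gamma$. Since $\tilde\Gamma$ is Lipschitz, $\hat\gamma=\gamma+O(h)$. Moreover, $\gamma$ is bounded above and $\tau$ is continuous as a map into $(0,\infty]$. Hence the event $E=\{H>\tau(\hat\gamma)\}$ satisfies, conditionally and uniformly,
$$\Pr\nolimits_1[E]-e^\varepsilon\Pr\nolimits_0[E]\ge\delta_\varepsilon(\sqrt{\gamma_+})-o(1).$$

**Step 6: averaging.** The derivative of $x\mapsto\delta_\varepsilon(\sqrt x)$ is $\varphi(\varepsilon/\sqrt x-\sqrt x/2)/(2\sqrt x)$. The logarithmic derivative of this expression is $(4\varepsilon^2-4x-x^2)/(8x^2)$. So $x\mapsto\delta_\varepsilon(\sqrt{x_+})$ is convex up to the positive root of $x^2+4x=4\varepsilon^2$.

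By (7), $\gamma\le3\mu_1^2$ for large $r$. This lies below the root because $\mu_1$ satisfies (2). Privacy and Jensen's inequality give
$$\delta\ge\delta_\varepsilon\big(\sqrt{(\mathbb E\gamma)_+}\big)-o(1).$$
On the other hand, Step 3 and (7) give
$$\mathbb E\gamma\ge(1-\theta)(1-1/J)^2\mu_1^2-\theta-O(1/R)-o(1).$$
Choose $\theta$ small and $J$ large, and then $R$ large. Then $\liminf\mathbb E\gamma>\mu^2$, which contradicts $\delta=\delta_\varepsilon(\mu)$.

If the signs do not depend on the observations, the attacker can choose all inputs in advance. □

### 4.3 The shadow probe

Fix $\eta\in(0,1/2)$, and put $a=\eta^2$ and $\rho_1=\sqrt{1-\eta^2}$.

**Definition 4 (Shadow probe).** Draw $\rho$ uniformly from $(0,\rho_1)$, and draw independent standard normals $g_1,\dots,g_n$. Put $\bar\rho=\sqrt{1-\rho^2}$ and $W_0=0$. Step $t$ is as follows.

1. If $W_{t-1}=0$, let $v_t$ be a fresh uniform sign. Otherwise let $v_t=v_{t-1}$.
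2. Receive $o_t$ and compute
$$z_t=o_t-(1-\eta)a,\qquad W_t=(W_{t-1}-\rho z_t-\bar\rho g_t-a)_+,\qquad f_t=\min\Big\{z_t,\frac{W_{t-1}+1+|g_t|}\rho\Big\}.$$

The steps with $W_t=0$ cut $\{1,\dots,n\}$ into *periods*, each such step ending one. If $W_n>0$, the last period is *unfinished*. The output is $T=\sum_{t\in F}v_tf_t$, where $F$ is the union of the finished periods.

Since $|f_t|\le|z_t|$, this is a probe. Capping $f_t$ and omitting the unfinished period make the gain depend only linearly on the costs. This matters because Definition 1 controls only first moments.

From now on, all symbols refer to the run with $h=0$ on a fixed vector $u$. Put $\kappa=\rho/\bar\rho\le1/\eta$. For a period $I$, let $S_I=\sum_{t\in I}f_t$ and $G_I=\sum_{t\in I}g_t$. Let $\iota_t=1$ if $\rho z_t\le W_{t-1}+1/2$, and $\iota_t=-1/\eta$ otherwise.

**Lemma 4 (Moments of the shadow probe).** *The shadow probe satisfies $\mathbb E\,T_0=0$ and the expansions of Definition 3, with*
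$$A=\mathbb E\sum_{I\subseteq F}S_I^2,\qquad M=\mathbb E\sum_{t\in F}\iota_t+\mathbb E\,\kappa\sum_{I\subseteq F}S_IG_I.$$

*Proof.* Given $\rho$ and $g$, the periods are fixed and their signs are independent and uniform. This gives $\mathbb E\,T_0=0$, the formula for $A$, and
$$\mathbb E\Big[T_0\sum_tv_tg_t\,\Big|\,\rho,g\Big]=\sum_{I\subseteq F}S_IG_I.$$

Adding $hv_t$ to the observation has the same effect on $W_t$ as adding $\kappa hv_t$ to $g_t$. The sign $v_t$ is chosen before $g_t$ is used, so we can absorb this shift by a change of measure. Under the density
$$L=\exp\Big(\kappa h\sum_tv_tg_t-\tfrac12n\kappa^2h^2\Big),$$
the variable
$$\hat T_h=\sum_{t\in F}v_t\min\Big\{z_t+hv_t,\ \frac{W_{t-1}+1+|g_t-\kappa hv_t|}\rho\Big\}$$
therefore has the law of $T_h$.

Each summand differs from its value at $h=0$ by at most $h/\eta$, since $\kappa/\rho\le1/\eta$. If $\iota_t=1$ and $h\le1/2$, the difference is exactly $h$. Hence $|\hat T_h-T_0|\le nh/\eta$ and $\hat T_h-T_0\ge h\sum_{t\in F}\iota_t$.

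Finally, $L=1+\kappa h\sum_tv_tg_t+O(h^2)$ in $L^1$, and $T_0$ is bounded when $u$ is. Expanding $\mathbb E[L\hat T_h]$ and $\mathbb E[L\hat T_h^2]$ proves the claim. □

The next lemma is the core of the argument. It holds for every vector $u$, so it assumes nothing about the server's noise.

**Lemma 5 (Gain of the shadow probe).** *There are an absolute constant $C$ and a constant $C_\eta$ such that, for all $n\ge n_0(\eta)$ and all $u\in\mathbb R^n$,*
$$2M-A\ \ge\ (3-C\eta)n-(1+C\eta)\Big(2a\sum_{t=1}^nQ_t+\frac Da\Big)-3\sum_{t=1}^n(q_t-q_{t-1})Q_t-C_\eta(1+Q_n)\ln^2n .$$
*Here $Q_t=Q_t(u)$, $D=D(u)$, and $q_t$ is as in Lemma 1.*

*Proof.* For fixed $g$, regard $W_t$ as a function of $\rho\in[0,\rho_1]$. This function is Lipschitz. Call its values at $0$ and at $\rho_1$ respectively $W_t^0$ and $V_t$. Then $W^0_t=Q_t(g+a)$ has mean $q_t\le1/(2a)$.

**Step 1: comparison with $u$.** We have $W_t=Q_t(\rho u+\bar\rho g+a')$, where $a'=a-\rho(1-\eta)a\in[\eta a,a]$. At $\rho=\rho_1$ we have $\bar\rho=\eta$, so subadditivity gives
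$$V_t\le Q_t+\eta W_t^0. \tag{8}$$
For each fixed $\rho\in[0,\rho_1]$, Jensen's inequality in $g_t$, identity (4) and $\mathbb E\,D(g)\le\sqrt n$ give
$$\sum_t\mathbb E(\rho z_t-W_{t-1})_+\ \le\ \mathbb E\,D(\rho u+\bar\rho g+a')\ \le\ D+an+\sqrt n\ =:\ \Delta. \tag{9}$$
By Markov's inequality, the expected number of steps with $\iota_t\ne1$ is at most $2\Delta$. Let $k=n-|F|$ be the length of the unfinished period. Then
$$\mathbb E\sum_{t\in F}\iota_t\ge n-\mathbb Ek-2(1+1/\eta)\Delta. \tag{10}$$

**Step 2: a sum over steps.** If $W_t>0$, let $S_t$ and $G_t$ be the sums of $f$ and $g$ over the current period, up to and including step $t$. If $W_t=0$, let both be zero.

A step with $f_t\ne z_t$ has $\rho z_t>W_{t-1}+1+|g_t|$, and hence $W_t=0$. So $S_t$ is also the sum of the $z_j$ over the same steps. Since $d\bar\rho/d\rho=-\kappa$, for almost all $(\rho,g)$ we have
$$W_t':=\partial_\rho W_t=\kappa G_t-S_t.$$

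Adding step $t$ to its period changes that period's value of $2\kappa GS-S^2$ by
$$2f_tW'_{t-1}-f_t^2+2\kappa g_t(S_{t-1}+f_t).$$
The last term has mean zero, because $S_{t-1}+f_t$ depends on $g_t$ only through $|g_t|$. The unfinished period, which must be left out, has the value $\kappa^2G_n^2-(W_n')^2$. Lemma 4 now gives
$$2M-A=2\,\mathbb E\sum_{t\in F}\iota_t+\sum_t\mathbb E\big[2f_tW'_{t-1}-f_t^2\big]+\mathbb E(W_n')^2-\mathbb E\,\kappa^2G_n^2. \tag{11}$$

**Step 3: integration over $\rho$.** Put $c_t=1+|g_t|$. For either sign of $z_t$, with oriented integrals,
$$2f_tW'_{t-1}-f_t^2=2\int_0^{f_t}(W'_{t-1}-x)\,dx=2\int_0^{z_t}\partial_\rho\big(W_{t-1}+c_t-\rho x\big)_+\,dx.$$
The average of this over $\rho$ is
$$\frac2{\rho_1}\int_0^{z_t}\Big[(V_{t-1}+c_t-\rho_1x)_+-c_t-W^0_{t-1}\Big]dx.$$
We have
$$(V_{t-1}+c_t-\rho_1x)_+-c_t\ \ge\ (V_{t-1}-\rho_1x)_+-c_t\mathbf 1\{\rho_1x>V_{t-1}\},$$
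with equality for $x\le0$. Also, $c_t$ is independent of $V_{t-1}$ and $\mathbb Ec_t\le2$. Integrating over $x$ yields
$$\mathbb E\big[2f_tW'_{t-1}-f_t^2\big]\ge\frac1{\rho_1^2}\,\mathbb E\Big[V_{t-1}^2-(V_{t-1}-\rho_1z_t)_+^2-4(\rho_1z_t-V_{t-1})_+\Big]-\frac2{\rho_1}q_{t-1}z_t.$$

**Step 4: telescoping.** The recursion for $V_t$ gives $(V_{t-1}-\rho_1z_t)_+\le\mathbb E[V_t+a\mid g_1,\dots,g_{t-1}]$. Hence $\mathbb E(V_{t-1}-\rho_1z_t)_+^2\le\mathbb E(V_t+a)^2$. Sum the bound of Step 3 over $t$, and use (8) and (9):
$$\sum_t\mathbb E\big[2f_tW'_{t-1}-f_t^2\big]\ge-\frac1{\rho_1^2}\Big(\mathbb EV_n^2+2a\sum_tQ_t+\eta n+a^2n+4\Delta\Big)-\frac2{\rho_1}\sum_tq_{t-1}z_t. \tag{12}$$

By Lemma 1, $2a\sum_tq_{t-1}\ge(1-2a)n$ for large $n$. Together with (4) and summation by parts, this gives
$$2\sum_tq_{t-1}z_t\le\frac Da+2\sum_t(q_t-q_{t-1})Q_t-(1-\eta)(1-2a)n. \tag{13}$$

**Step 5: the boundary terms.** Jensen's inequality in $\rho$ gives
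$$\mathbb E(W_n')^2\ge\frac{\mathbb E(V_n-W_n^0)^2}{\rho_1^2}\ge\frac{\mathbb EV_n^2-2\,\mathbb E[V_nW_n^0]}{\rho_1^2}.$$
This cancels the term $\mathbb EV_n^2$ in (12). By (8) and Lemma 1, $\mathbb E[V_nW_n^0]=O_\eta(1+Q_n)$.

It remains to bound $k$ and $G_n$. Let
$$\Xi=\max_{1\le j\le n}\ j^{-1/2}\,|g_{n-j+1}+\dots+g_n|.$$
A union bound gives $\mathbb E\,\Xi^4=O(\ln^2n)$, and we have $G_n^2\le\Xi^2k$. If $k\ge1$, summing the recursion over the unfinished period gives
$$0<W_n\le Q_n+\Xi\sqrt k-\eta ak.$$
Thus $k\le2Q_n/(\eta a)+\Xi^2/(\eta a)^2$, and consequently
$$2\,\mathbb Ek+\mathbb E\,\kappa^2G_n^2=O_\eta\big((1+Q_n)\ln^2n\big).$$

**Step 6: collecting terms.** Insert (10), (12), (13) and Step 5 into (11). For $n\ge a^{-2}$ we have $\Delta\le D+2an$. Since $a=\eta^2$, the terms that contain $\Delta$ total
$$O(\Delta/\eta)=O(\eta)\,(D/a+n).$$
Finally, $\rho_1^{-2}=1+O(\eta^2)$ and $2/\rho_1\le3$. This gives the stated bound. □

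### 4.4 The exact trade-off

**Theorem 1.** *Under (2) and (3),*
$$B_{\rm ad}=(1+o(1))\,\frac r{2\mu^2m}.$$

*Proof.* For the upper bound, apply Lemma 2 with $\sigma^2=r/\mu^2$ and $m'=m-1$. Since $B'/r\to0$, the overhead is at most $m$ for large $r$.

For the lower bound, let $\Gamma$ be the right-hand side of Lemma 5. It has the form required by Lemma 3, with $\gamma_0\le3n$. Substitute $Q_t=1/(2a)$ and $D=na+1/(2a)$, and use $\sum_t(q_t-q_{t-1})\le1/(2a)$. The left-hand side of (6) is then at least
$$(3-C\eta)n-2(1+C\eta)n-O_\eta(\ln^2n).$$
For small $\eta$, and then large $n$, this exceeds $(1-\theta)n$. So Lemma 3 applies with $w=1$. □

The same formula holds for $\mu$-Gaussian differential privacy [7], for every fixed $\mu>0$. That notion requires $(\varepsilon,\delta_\varepsilon(\mu))$-ADP for all $\varepsilon$. The Gaussian server satisfies it, and for the lower bound we can choose $\varepsilon$ large enough for (2).

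## 5 Comparison of adaptive and non-adaptive attackers

We now show that no non-adaptive attack can prove Theorem 1. To leading order, an attacker with fixed inputs is sensitive only to the Fisher information of the noise. We perturb the Gaussian noise so that this information changes to second order, while the backlog falls to first order.

**Theorem 2.** *There is an absolute constant $c<1/2$ such that, under (2) and (3),*
$$\Big(\frac4{243}-o(1)\Big)\frac r{\mu^2m}\ \le\ B_{\rm non}\ \le\ (c+o(1))\,\frac r{\mu^2m}.$$

*Proof.* **Lower bound.** Take $n=a=1$, a uniform sign $v$, and $T=sv\tanh(s\,o_1)$ with $s=2/9$. Then
$$2M-A=s^2\big(2-3\tanh^2(su)\big)\ge s^2(2-3s|u|),\qquad |u|=Q_1(u)+D(u).$$
The left-hand side of (6) is $w:=s^2(2-6s)=8/243$, and $\gamma_0=2s^2=3w$. Lemma 3 gives the bound.

**A perturbation that shortens the queue.** Let $\mathcal B$ be a two-sided standard Brownian motion, and put $G_j=\mathcal B(j+1)-\mathcal B(j)$. For a smooth, compactly supported function $\psi$ and small $\eta\ge0$, define
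$$\mathcal Z_\eta(t)=\mathcal B(t)+t+\eta\int_0^t\psi(G_{\lfloor s\rfloor})\,ds,\qquad \mathcal Q_\eta(t)=\sup_{s\le t}\mathcal Z_\eta(s)-\mathcal Z_\eta(t).$$
Let $\mathcal F(\eta)=\int_0^1\mathbb E\,\mathcal Q_\eta(t)\,dt$. This is finite when $\eta\|\psi\|_\infty\le1/2$, and $\mathcal F(0)=1/2$.

The variable $\mathcal Q_\eta(t)$ is convex in $\eta$. At $\eta=0$ the supremum is almost surely attained only at $t^-$, the last zero of $\mathcal Q_0$ before $t$. For small $\eta$ the maximizers stay in a compact interval, because the drift is at least $1/2$. So the right derivative at $0$ is $-\int_{t^-}^t\psi(G_{\lfloor s\rfloor})\,ds$.

Let $s^+$ be the first zero of $\mathcal Q_0$ after $s$, and put $\Lambda=\int_0^1(s^+-s)\,ds$. The queue drains at unit rate on average, so $\mathbb E\Lambda=\mathbb E\,\mathcal Q_0(0)=1/2$. Monotone convergence of the difference quotients, Fubini's theorem and invariance under integer time shifts give
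$$\mathcal F'(0+)=-\mathbb E[\psi(G_0)\Lambda].$$

Now hold fixed the Brownian bridge on $[0,1]$ and all increments outside $[0,1]$, and let $G_0=z$ increase. Then $\Lambda$ is non-increasing in $z$. It tends to 0, because for any $0<s<s'<1$ the value $\mathcal Z_0(s')$ eventually exceeds $\sup_{t\le s}\mathcal Z_0(t)$.

Hence $z\mapsto\mathbb E[\Lambda\mid G_0=z]$ tends to 0 as $z\to\infty$ and has Gaussian mean $1/2$. It is therefore not affine. By linear independence, we can fix $\psi$ with
$$\mathbb E\,\psi(G_0)=0,\qquad\mathbb E[G_0\psi(G_0)]=0,\qquad\mathbb E[\psi(G_0)\Lambda]=1.$$
For this choice, $\mathcal F(\eta)=\frac12-\eta+o(\eta)$.

**Its Fisher information.** For small $\eta$, the variable $G_0+\eta\psi(G_0)$ has a smooth positive density $p$, which equals $\varphi$ outside a compact set. Its Fisher information is
$$\mathcal I=\mathbb E\left[\Big(\frac{G_0+\eta\psi''/(1+\eta\psi')}{1+\eta\psi'}\Big)^2\right]=1-2\eta\,\mathbb E\psi'+O(\eta^2)=1+O(\eta^2).$$
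Here the derivatives of $\psi$ are evaluated at $G_0$. We used Gaussian integration by parts, which gives $\mathbb E[G_0\psi'']=\mathbb E[(G_0^2-1)\psi']$ and $\mathbb E\psi'=\mathbb E[G_0\psi]=0$.

**The server.** Put
$$\sigma^2=(1+\eta^2)\max\{\mathcal I,1\}\frac r{\mu^2},\qquad \ell=\Big\lceil\frac{\sigma^2}{(m-1)^2}\Big\rceil,$$
and take the server driven by $Z_t=\sigma\sqrt\ell\,\mathcal Z_\eta(t/\ell)$. By (5), its overhead is at most $\sigma/\sqrt\ell+o(1)$, which is at most $m$ for large $r$.

The function $t\mapsto\mathbb E\,\mathcal Q_\eta(t)$ is continuous with period 1, and $1\ll\ell\ll r$. So (5) bounds the average backlog by
$$(\mathcal F(\eta)+o(1))\frac{\sigma^2}m=(c+o(1))\frac r{\mu^2m},\qquad c:=\mathcal F(\eta)(1+\eta^2)\max\{\mathcal I,1\}.$$
As $c=\frac12-\eta+o(\eta)$, we can fix $\eta$ so that $c<1/2$.

**Its privacy.** Split the increments of $Z$ into blocks of $\ell$ rounds. If the last block is incomplete, extend it by rounds with equal inputs in both worlds. The blocks are independent. After centering and dividing by $\sigma$, the component of a block along $\ell^{-1/2}(1,\dots,1)$ has density $p$. Its orthogonal components are independent standard normals.

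Fix two neighboring input sequences. They shift these components by a vector of squared length at most $r/\sigma^2$. Each component with density $p$ is shifted by at most $\sqrt\ell/\sigma=o(1)$.

The function $\ln p$ has bounded second and third derivatives. By Taylor's formula and the central limit theorem, the privacy loss $\mathcal L$ of the noisy counts is asymptotically $\mathcal N(\nu^2/2,\nu^2)$, uniformly over the inputs, where
$$\nu^2\le\max\{\mathcal I,1\}\,\frac r{\sigma^2}=\frac{\mu^2}{1+\eta^2}.$$
The tight value of $\delta$ is $\mathbb E(1-e^{\varepsilon-\mathcal L})_+=\delta_\varepsilon(\nu)+o(1)$. For large $r$ this is below $\delta_\varepsilon(\mu)$. The server only post-processes the noisy counts, so it is non-adaptively private. □

By Theorem 1, this server is not adaptively private at the same $(\varepsilon,\delta)$ once $r$ is large. An exact analysis of every fixed pair of input sequences would accept it, yet the shadow probe breaks its guarantee.

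## 6 Application to Vuvuzela's parameters

The dialing example of [12] has $r=8{,}192$ rounds, sensitivity 2, and the target $(\ln2,10^{-4})$. Its standard deviation $\sigma=833$ meets this target, since $2\sqrt r/\sigma<0.218<\mu$.

Keep this $\sigma$, and lower the mean from 4,100 to 41. The cost bounds of Lemma 2 give at most 42.1 dummies per round and an average backlog below 8,500. On a link that carries $10^5$ real messages per round, that is a mean delay of less than a tenth of a round, for almost a hundredfold saving in dummies.

These numbers apply to a server that sees the count it protects. Vuvuzela's mixes cannot tell which counter an encrypted request will affect, so using delays in Vuvuzela itself would require a change to the protocol.

## 7 Conclusion and future work

Under adaptive $r$-fold ADP, the best achievable product of overhead and average backlog is asymptotically $r/(2\mu^2)$, and independent Gaussian noise attains it. Against non-adaptive attackers the order is the same and the constant is strictly smaller.

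The exact non-adaptive constant remains open. So do the exact trade-off when $m$ is of order $1$ or $\sqrt r$, and the best constant for a server with a hard limit on its backlog.
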